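# Stepwise uncertainty reduction is polynomially competitive with optimal sequential design for monotone quantities of interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise uncertainty reduction (SUR) strategies choose each evaluation of a Gaussian process so as to reduce, as much as possible in one step, the uncertainty about a quantity of interest. We compare them with Bayes-optimal sequential designs when the quantity of interest is an arbitrary monotone functional of the process, either bounded or Lipschitz. Excursion sets, probabilities of failure, quantiles, maxima and minimax values are all of this kind. Under a Matérn prior, with or without noise, we prove the following. If some sequential design reaches a mean squared error $V$ in $N$ evaluations, then the usual variance-based SUR strategy reaches $V+\varepsilon$ in a number of evaluations that is polynomial in $N$ and $1/\varepsilon$. For Lipschitz functionals this number is $O(N^6\varepsilon^{-3})$, with a constant that does not depend on the dimension, the domain or the length scales. The only property of the covariance function that is used is that it dominates its own square, and the exponent $3$ is optimal over the class of such covariance functions. In particular, SUR is consistent for all these quantities of interest.

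## 1. Introduction

A function that is expensive to evaluate is often modeled as a Gaussian process $\xi$, and evaluation points are then chosen one at a time in order to learn a quantity of interest $\alpha(\xi)$. The best use of a budget of $N$ evaluations is given by a dynamic program, which is almost never tractable. Practitioners use stepwise uncertainty reduction (SUR) instead [4, 7]. In its most common form, the residual uncertainty $H_n$ is the variance of $\alpha(\xi)$ given the first $n$ evaluations, and the next point minimizes the conditional expectation of $H_{n+1}$. The question addressed here is how much is lost by looking only one step ahead.

Bect, Bachoc and Ginsbourger [3] laid the foundations for this question. They observed that $(H_n)$ is a supermartingale, and deduced that the largest expected one-step gain tends to zero along any SUR design. Consistency then rests on one implication: if no single evaluation is informative, then no uncertainty is left. They verified it by a separate argument in each of four examples. They also stressed that consistency does not explain why SUR should be preferred to other designs, and left its quantitative study open.

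We prove a quantitative form of that implication for all *monotone* quantities of interest, meaning that $\alpha(f)\le\alpha(g)$ whenever $f\le g$. If no single evaluation brings much, then no adaptive sequence of $N$ evaluations brings much either (Theorem 3.5). This yields a comparison with the Bayes-optimal risk
$$V_N=\inf \mathrm E(H_N),$$
where the infimum is over all sequential designs.

For example, let $\xi$ have a Matérn covariance with unit variance and smoothness $\beta$, and let the noise variance be at most $\bar\tau^2$. Let $\alpha$ be monotone with $\alpha(f+t)=\alpha(f)+t$ for constant $t$, as is a quantile, a maximum or a minimax value. Then the SUR design satisfies, for all $n$ and $N$,
$$\mathrm E(H_n)\;\le\;V_N+2N^2\Big(\frac{4^{\beta+2}(1+\bar\tau^2)}{n}\Big)^{1/3}.\tag{1.1}$$
Neither the dimension, the domain, the length scales nor the prior mean appear in this bound. Thus, whenever some method avoids the curse of dimensionality on such a problem, so does SUR. A similar bound holds for all bounded monotone functionals, with no continuity assumption, and covers both excursion criteria of [3]. The rate $n^{-1/3}$ cannot be improved over the class of covariance functions that we consider (Theorem 3.10).

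The consistency results of [3] have been extended to other settings, such as vector-valued processes [17] and Bayesian inverse problems [14]. Rates are known for integrals, for which the design does not depend on the observed values [15, Section 5.2]. The usual tool for comparing greedy and optimal policies is adaptive submodularity [11]. It is not available here, since two evaluations can be far more informative together than separately.

The closest result is that of Blanc, Lange and Tan [5], who compare greedy and optimal decision trees for monotone Boolean functions of *independent* inputs. They use the inequality of O'Donnell, Saks, Schramm and Servedio (OSSS) [16], in a form due to Jain and Zhang [12]. They combine it with the fact that, for a monotone function, the influence of an input equals its correlation with the output. We follow the same plan, and Lemma 2.5 below is the resampling argument of [16] applied to Gaussian innovations. Versions of the OSSS inequality for dependent variables are used in percolation theory. They rely on positive association under conditioning [10], or on a decomposition into independent local pieces [9].

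The obstacle in our setting is that posterior covariances take both signs, even when the prior covariance is positive. Monotonicity therefore no longer prevents correlations from cancelling, and for some priors SUR is indeed inconsistent for a monotone functional (Remark 3.11). The main new idea is to bound the influence of a direction $v$ by the correlation with its square $v^2$, which is non-negative. This requires squares to belong to the Cameron–Martin space of every posterior, with a uniform bound. We show that this property passes from the prior to all posteriors with the same constant, and that for Matérn covariances the constant does not depend on the dimension.

Our bounds are worst-case bounds over a large class. They do not describe the faster rates that can be expected in specific low-dimensional problems, and we do not claim that the powers of $N$ are optimal. The knowledge gradient and expected improvement criteria are not covered.

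Section 2 presents the model and the required properties of Gaussian measures. Section 3 contains the general results, and Section 4 applies them to usual quantities of interest. Longer or more technical proofs are in the appendix.

## 2. Preliminaries: conditioning, products and resampling

### 2.1. Model

We adopt the model of [3]. Let $\mathbb X$ be a compact metric space, and let $\mathbb S=\mathcal C(\mathbb X)$ with the supremum norm. Let $\xi$ be a Gaussian random element in $\mathbb S$, with distribution $\nu_0=\mathcal{GP}(m,k)$. The observations are
$$Z_n=\xi(X_n)+\tau(X_n)U_n,\qquad n\ge1,$$
where $\tau:\mathbb X\to[0,\infty)$ is continuous, possibly zero, and the $U_n$ are independent $\mathcal N(0,1)$ variables, independent of $\xi$. We fix $s>0$ such that $k(x,x)+\tau^2(x)\le s^2$ for all $x$.

A *sequential design* is a sequence in which each $X_n$ is a measurable function of $Z_1,\dots,Z_{n-1}$. We write $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$, and a subscript $n$ on $\mathrm E$, $\operatorname{var}$ or $\operatorname{cov}$ denotes conditioning on $\mathcal F_n$. The conditional distribution of $\xi$ given $\mathcal F_n$ is a Gaussian measure $\nu_n=\mathcal{GP}(m_n,k_n)$, given by the kriging equations at the realized points [3, Proposition 2.6].

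Let $s_n^2(x)=k_n(x,x)+\tau^2(x)$, and set
$$v_n=\frac{k_{n-1}(\cdot,X_n)}{s_{n-1}(X_n)},\qquad \epsilon_n=\frac{Z_n-m_{n-1}(X_n)}{s_{n-1}(X_n)},$$
both being zero if the denominator vanishes. Otherwise, $\epsilon_n$ is $\mathcal N(0,1)$ given $\mathcal F_{n-1}$. With the notation $(v\otimes v)(x,y)=v(x)v(y)$, we have
$$m_n=m+\sum_{t\le n}\epsilon_tv_t,\qquad k_n=k-\sum_{t\le n}v_t\otimes v_t.\tag{2.1}$$

### 2.2. Reproducing kernel Hilbert spaces

By a kernel we mean a symmetric positive semi-definite function on $\mathbb X^2$. We write $k'\preceq k$ if $k-k'$ is a kernel. Products and squares of kernels are taken *pointwise*. By Schur's product theorem, $k'\preceq k$ implies $\ell k'\preceq\ell k$ for every kernel $\ell$, and hence $k'^2\preceq k^2$. For a finitely supported signed measure $\lambda$, we set $Q_k(\lambda)=\iint k\,\mathrm d\lambda\,\mathrm d\lambda$.

Let $\mathbb H_k$ be the reproducing kernel Hilbert space of $k$. Recall from [2] that $\sum_{t\le N}f_t\otimes f_t\preceq\kappa k$ if and only if all the $f_t$ belong to $\mathbb H_k$ and
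$$\sum_{t\le N}\langle f_t,h\rangle_k^2\le\kappa\|h\|_k^2\qquad\text{for all }h\in\mathbb H_k.\tag{2.2}$$

For $\xi\sim\mathcal{GP}(m,k)$, let $W:\mathbb H_k\to L^2$ be the isometry such that $W(k(\cdot,x))=\xi(x)-m(x)$. By the Cameron–Martin formula [6, Section 2.4], the law of $\xi+th$ has density $\exp(tW(h)-t^2\|h\|_k^2/2)$ with respect to that of $\xi$. Hence, if $F(\xi)\in L^2$, then as $t\to0$,
$$\mathrm E\,F(\xi+th)=\mathrm E\,F(\xi)+t\,\mathrm E\big(F(\xi)W(h)\big)+O(t^2)\,\|F(\xi)\|_{L^2},\tag{2.3}$$
where the $O(t^2)$ bound depends only on $\|h\|_k$.

### 2.3. Covariance functions that dominate their square

**Definition 2.1.** For $\kappa>0$, let $\mathbb M_\kappa$ denote the set of Gaussian measures $\mathcal{GP}(m,k)$ on $\mathbb S$ such that
$$k^2\preceq\kappa\,k.\tag{2.4}$$

Condition (2.4) makes $\mathbb H_k$ an algebra, which is a classical property of Sobolev spaces. What matters for us is the size of the constant.

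**Proposition 2.2.** *Let $k$ be a Matérn covariance function on $\mathbb X\subset\mathbb R^d$, with variance $\sigma^2$, smoothness $\beta>0$ and any geometric anisotropy. Then (2.4) holds with $\kappa=2^{\beta+2}\sigma^2$.*

*Proof.* By the integral representation of the Bessel function $K_\beta$, there is a matrix $A$ such that
$$k(x,y)=\sigma^2\int_0^\infty e^{-z|A(x-y)|^2}q(z)\,\mathrm dz,\qquad q(z)=\frac{z^{-\beta-1}e^{-1/z}}{\Gamma(\beta)}.$$
Thus $k^2$ is given by the same formula, with $\sigma^4$ and the convolution $q*q$ in place of $\sigma^2$ and $q$. The function $q$ is a probability density, and $q(z')\le2^{\beta+1}q(z)$ for $z/2\le z'\le z$. Therefore
$$(q*q)(z)=2\int_0^{z/2}q(w)\,q(z-w)\,\mathrm dw\le2^{\beta+2}q(z).$$
It follows that $\kappa k-k^2$ is a non-negative mixture of kernels. ∎

Condition (2.4) is also preserved by restriction, by continuous warping of the inputs, and by tensor products, for which the constants multiply. Adding a constant $c\ge0$ to $k$ replaces $\kappa$ by $\kappa+2c$. Most importantly, it is preserved by conditioning.

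**Proposition 2.3.** *If $\nu_0\in\mathbb M_\kappa$, then $\nu_n\in\mathbb M_\kappa$ for every sequential design and every $n$.*

*Proof.* Fix the realized points $x_1,\dots,x_n$, and identify $\omega\in\mathbb R^n$ with the measure $\sum_i\omega_i\delta_{x_i}$. Since kriging is the best linear prediction,
$$Q_{k_n}(\lambda)=\min_\omega\Big\{Q_k(\lambda-\omega)+\sum_i\omega_i^2\tau^2(x_i)\Big\}.\tag{2.5}$$
Let $\omega$ attain this minimum. Let $\ell$ be any kernel, and let $\zeta$ be a centered Gaussian vector with covariance $\ell$, indexed by the $x_i$ and the support of $\lambda$. Apply (2.5) to the measure $\zeta\lambda$, with the possibly suboptimal weights $\zeta(x_i)\omega_i$, and take the expectation over $\zeta$. This gives
$$Q_{\ell k_n}(\lambda)\le Q_{\ell k}(\lambda-\omega)+\sum_i\omega_i^2\tau^2(x_i)\,\ell(x_i,x_i).\tag{2.6}$$
Now take $\ell=k$. Condition (2.4) implies $k(x,x)\le\kappa$, so the right-hand side is at most $\kappa Q_{k_n}(\lambda)$. Hence $k_n^2\preceq kk_n\preceq\kappa k_n$. ∎

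### 2.4. Resampling the innovations

**Definition 2.4.** Let $\nu=\mathcal{GP}(m,k)$ and $v\otimes v\preceq k$. A *$v$-pair for $\nu$* is a pair distributed as $(\eta+\epsilon v,\ \eta+\epsilon'v)$, where $\eta\sim\mathcal{GP}(m,k-v\otimes v)$ and $\epsilon,\epsilon'\sim\mathcal N(0,1)$ are independent.

Both members of a $v$-pair have distribution $\nu$.

**Lemma 2.5.** *Consider any sequential design and any $N\ge1$. On an extension of the probability space, there are random elements $\xi^0=\xi,\xi^1,\dots,\xi^N$ in $\mathbb S$ such that:*

i) *given $\mathcal F_{t-1}$, the pair $(\xi^{t-1},\xi^t)$ is a $v_t$-pair for $\nu_0$;*

ii) *$\xi^N$ has distribution $\nu_0$ and is independent of $\mathcal F_N$.*

*Proof.* Let $\epsilon'_1,\dots,\epsilon'_N$ be independent $\mathcal N(0,1)$ variables, independent of everything else. Set
$$\eta_t=m+(\xi-m_t)+\sum_{j<t}\epsilon'_jv_j,\qquad \xi^t=\eta_t+\epsilon_t'v_t.$$
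By (2.1), $\xi^{t-1}=\eta_t+\epsilon_tv_t$. Given $\mathcal F_t$, the process $\eta_t$ is Gaussian, with mean $m$ and covariance
$$k_t+\sum_{j<t}v_j\otimes v_j=k-v_t\otimes v_t.$$
This distribution is $\mathcal F_{t-1}$-measurable. Hence $\eta_t$, $\epsilon_t$ and $\epsilon'_t$ are independent given $\mathcal F_{t-1}$, which proves i). The same computation shows that $\xi^N\sim\nu_0$ given $\mathcal F_N$, which proves ii). ∎

Although $v_t$ depends on the past observations, the pair in i) is a pair for the *initial* distribution. This is what allows us to bound the effect of an adaptive design in terms of $\nu_0$ alone.

## 3. Stepwise uncertainty reduction for monotone quantities of interest

### 3.1. Uncertainty functionals and SUR sequential designs

In order to treat sets and functions as well as numbers, we let the quantity of interest depend on a parameter $\theta$ in a probability space $(\Theta,\mu)$. The real-valued case corresponds to a one-point space.

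**Definition 3.1.** A *monotone quantity of interest* is a jointly measurable map $(\theta,f)\mapsto\alpha_\theta(f)$ from $\Theta\times\mathbb S$ to $\mathbb R$, such that $\alpha_\theta(f)\le\alpha_\theta(g)$ whenever $f\le g$, and such that one of the following holds:

- **(L)** $\alpha_\theta(f+t)\le\alpha_\theta(f)+Lt$ for some $L>0$ and all $\theta$, $f$ and constants $t\ge0$, and $\int\alpha_\theta(0)^2\mu(\mathrm d\theta)<\infty$;
- **(B)** $0\le\alpha_\theta(f)\le1$ for all $\theta$ and $f$.

In case (L), each $\alpha_\theta$ is $L$-Lipschitz on $\mathbb S$. We write $\bar\alpha=\int\alpha_\theta\,\mu(\mathrm d\theta)$.

Let $\xi\sim\nu$ and $Z_x=\xi(x)+\tau(x)U$, with $U\sim\mathcal N(0,1)$ independent of $\xi$. The uncertainty functional, the expected gain at $x$ and the maximal expected gain are
$$\mathcal H(\nu)=\int\operatorname{var}\alpha_\theta(\xi)\,\mu(\mathrm d\theta),\qquad \mathcal G_x(\nu)=\int\operatorname{var}\mathrm E(\alpha_\theta(\xi)\mid Z_x)\,\mu(\mathrm d\theta),\qquad \mathcal G=\sup_x\mathcal G_x.$$
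Set $H_n=\mathcal H(\nu_n)$. By the law of total variance,
$$H_n-\mathrm E_n(H_{n+1})=\mathcal G_{X_{n+1}}(\nu_n)\ge0,\tag{3.1}$$
which is the supermartingale property of [3]. Note that $\mathrm E(H_n)$ is the mean squared error of the posterior mean. We denote by $V_N(\nu)$ the infimum of $\mathrm E(H_N)$ over all sequential designs when the prior is $\nu$, and we write $V_N=V_N(\nu_0)$.

**Definition 3.2.** Let $\gamma\in(0,1]$. A sequential design is a *$\gamma$-SUR design*, with initial size $n_0\ge0$, if $\mathcal G_{X_{n+1}}(\nu_n)\ge\gamma\,\mathcal G(\nu_n)$ for all $n\ge n_0$.

Exact SUR designs correspond to $\gamma=1$, and $\gamma$-SUR designs exist for every $\gamma<1$ (Appendix A.1). Following [3], a design is called *quasi-SUR* if instead $\mathcal G_{X_{n+1}}(\nu_n)\ge\mathcal G(\nu_n)-\varepsilon_n$ for $n\ge n_0$, with a deterministic sequence $\varepsilon_n\to0$.

We need three more objects. For $\xi\sim\nu=\mathcal{GP}(m,k)$, let
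$$r_\nu(x)=\operatorname{cov}\big(\bar\alpha(\xi),\xi(x)\big),\qquad \mathcal G^{\rm lin}(\nu)=\frac{\|r_\nu\|_\infty^2}{s^2},$$
$$I(\nu)=\liminf_{j\to\infty}\ \frac j2\,\mathrm E\big(\bar\alpha(\xi+1/j)-\bar\alpha(\xi-1/j)\big).$$
Projecting $\bar\alpha(\xi)$ on the range of $W$ shows that $r_\nu\in\mathbb H_k$ and that $\langle r_\nu,h\rangle_k=\mathrm E(\bar\alpha(\xi)W(h))$. Moreover, $r_\nu(x)=\operatorname{cov}(\mathrm E(\bar\alpha(\xi)\mid Z_x),Z_x)$. The Cauchy–Schwarz and Jensen inequalities then give
$$\mathcal G^{\rm lin}(\nu)\le\mathcal G(\nu)\tag{3.2}$$
provided that $\operatorname{var}Z_x\le s^2$ for all $x$. This is the case for all the $\nu_n$.

The number $I(\nu)$ measures the sensitivity of $\bar\alpha$ to a constant shift. In case (L), $I(\nu)\le L$. In both cases, Fatou's lemma gives, for any sequential design,
$$\mathrm E\,I(\nu_n)\le I:=I(\nu_0).\tag{3.3}$$

### 3.2. The one-step gain controls the $N$-step gain

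In this section $\nu=\mathcal{GP}(m,k)$ is a fixed Gaussian measure, and $r=r_\nu$.

**Lemma 3.3.**

i) *If $I(\nu)<\infty$, then $\|r\|_k^2\le I(\nu)\,\|r\|_\infty$.*

ii) *In case (B), $I(\nu)\le\|h\|_k/2$ for every $h\in\mathbb H_k$ such that $h\ge1$. Such an $h$ exists if $\nu\in\mathbb M_\kappa$ and $k(x,x)>0$ for all $x$.*

*Proof.* By (2.3), for every $h\in\mathbb H_k$,
$$\langle r,h\rangle_k=\lim_{t\downarrow0}\frac1{2t}\,\mathrm E\big(\bar\alpha(\xi+th)-\bar\alpha(\xi-th)\big).$$
For $h\ne0$, take $t=1/(j\|h\|_\infty)$. Monotonicity gives $\langle r,h\rangle_k\le I(\nu)\|h\|_\infty$, and i) is the case $h=r$.

If $h\ge1$, take $t=1/j$. Monotonicity now gives $I(\nu)\le\langle r,h\rangle_k$, which is at most $\|h\|_k/2$ because $\operatorname{var}\bar\alpha(\xi)\le1/4$.

Finally, if $v\otimes v\preceq k$, then $v^2\otimes v^2\preceq k^2\preceq\kappa k$. Hence the functions $k(\cdot,x)^2$ belong to $\mathbb H_k$. By compactness, a finite sum of them is strictly positive. ∎

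The next lemma is the key step. It bounds the effect of resampling in a direction $v$, of arbitrary sign, by a first-order covariance. It will be used with $h=v^2$ and $b=0$, except in Appendix A.3.

**Lemma 3.4.** *Let $(\xi,\xi')$ be a $v$-pair for $\nu$. Let $h\in\mathbb H_k$ and $b\ge0$ satisfy $v^2\le h+b$. In case (L),*
$$\int\mathrm E\big(\alpha_\theta(\xi)-\alpha_\theta(\xi')\big)^2\mu(\mathrm d\theta)\le2L\big(\langle r,h\rangle_k+bL\big).$$
*In case (B), if $I(\nu)<\infty$,*
$$\int\mathrm E\big|\alpha_\theta(\xi)-\alpha_\theta(\xi')\big|\,\mu(\mathrm d\theta)\le\Big(\frac\pi2\,I(\nu)\big(\langle r,h\rangle_k+b\,I(\nu)\big)\Big)^{1/2}.$$

*Proof.* Write $\xi=\eta+\epsilon v$ and $\xi'=\eta+\epsilon'v$.

**Case (L).** Fix $\theta$, and let $E\subset\mathbb H_k$ be the span of $v$ and $h$. The process $\xi$ is the sum of a non-degenerate Gaussian vector in $E$ and an independent process. By Rademacher's theorem, the map $g\mapsto\alpha_\theta(\xi+g)$ on $E$ is therefore almost surely differentiable at $0$. Let $\Lambda$ be its differential.

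For every real $a$ we have $av-h\le av-v^2+b\le a^2/4+b$. Monotonicity and (L) give
$$a\Lambda(v)-\Lambda(h)\le L\,(a^2/4+b).$$
Taking $a=2\Lambda(v)/L$, we obtain
$$\Lambda(v)^2\le L\big(\Lambda(h)+bL\big).$$
The Gaussian Poincaré inequality in the variable $\epsilon$ gives $\mathrm E(\alpha_\theta(\xi)-\alpha_\theta(\xi'))^2\le2\,\mathrm E\,\Lambda(v)^2$. By dominated convergence and (2.3), $\mathrm E\,\Lambda(h)=\mathrm E(\alpha_\theta(\xi)W(h))$. Integrating over $\theta$ proves the claim.

**Case (B).** Fix $\delta>0$. Then $|v|\le\delta+v^2/(4\delta)\le c+g$, where $c=\delta+b/(4\delta)$ and $g=h/(4\delta)$. Set $t_j=1/(jc)$. By monotonicity,
$$\int\big|\alpha_\theta(\xi+t_jv)-\alpha_\theta(\xi-t_jv)\big|\,\mu(\mathrm d\theta)\le\bar\alpha\big(\xi+\tfrac1j+t_jg\big)-\bar\alpha\big(\xi-\tfrac1j-t_jg\big).$$
Apply (2.3) to the functions $\bar\alpha(\cdot\pm1/j)$, which are bounded by one. The expectation of the right-hand side equals
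$$\mathrm E\big(\bar\alpha(\xi+\tfrac1j)-\bar\alpha(\xi-\tfrac1j)\big)+t_j\,\mathrm E\Big(\big(\bar\alpha(\xi+\tfrac1j)+\bar\alpha(\xi-\tfrac1j)\big)W(g)\Big)+O(t_j^2).$$
The first term is non-increasing in $j$, and tends to zero because $I(\nu)<\infty$. Hence $\bar\alpha(\xi\pm1/j)\to\bar\alpha(\xi)$ in $L^1$, and so in $L^2$. It follows that
$$\liminf_j\frac1{2t_j}\int\mathrm E\big|\alpha_\theta(\xi+t_jv)-\alpha_\theta(\xi-t_jv)\big|\,\mu(\mathrm d\theta)\le\delta I(\nu)+\frac{\langle r,h\rangle_k+bI(\nu)}{4\delta}.$$
Now apply the one-dimensional inequality of Lemma A.1 to $z\mapsto\alpha_\theta(\eta+zv)$, and use Fatou's lemma in $(\eta,\theta)$. The quantity to be bounded is at most $\sqrt{\pi/2}$ times the left-hand side above. Optimizing over $\delta$ completes the proof. ∎

**Theorem 3.5.** *Let $\alpha$ be a monotone quantity of interest, let $\nu\in\mathbb M_\kappa$ and let $N\ge1$. In case (L),*
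$$\mathcal H(\nu)-V_N(\nu)\le2\,(\kappa s)^{1/2}(LN)^{3/2}\,\mathcal G^{\rm lin}(\nu)^{1/4}.$$
*In case (B), if $I(\nu)<\infty$,*
$$\mathcal H(\nu)-V_N(\nu)\le(\kappa s)^{1/4}\big(I(\nu)N\big)^{3/4}\,\mathcal G^{\rm lin}(\nu)^{1/8}.$$

*Proof.* Consider any sequential design under the prior $\nu$. By Schur's theorem, (2.1) and (2.4),
$$\sum_{t\le N}v_t^2\otimes v_t^2\preceq\Big(\sum_{t\le N}v_t\otimes v_t\Big)^2\preceq k^2\preceq\kappa k.$$
Thus $v_t^2\in\mathbb H_k$. Set $a_t=\langle r,v_t^2\rangle_k$, which is non-negative by monotonicity. By (2.2) and Lemma 3.3,
$$\sum_{t\le N}a_t^2\le\kappa\|r\|_k^2\le\kappa s\,I(\nu)\,\mathcal G^{\rm lin}(\nu)^{1/2}.\tag{3.4}$$

Let $Y_\theta=\mathrm E_N\,\alpha_\theta(\xi)$, so that $\mathcal H(\nu)-\mathrm E(H_N)=\int\operatorname{var}Y_\theta\,\mu(\mathrm d\theta)$. With the notation of Lemma 2.5, set $\Delta_{t,\theta}=\alpha_\theta(\xi^{t-1})-\alpha_\theta(\xi^t)$. Part ii) of that lemma shows that, for any constant $c$,
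$$\operatorname{var}Y_\theta=\mathrm E\Big((Y_\theta-c)\big(\alpha_\theta(\xi^0)-\alpha_\theta(\xi^N)\big)\Big)=\mathrm E\Big((Y_\theta-c)\sum_{t\le N}\Delta_{t,\theta}\Big).$$
By part i), Lemma 3.4 applies to $\Delta_{t,\theta}$ conditionally on $\mathcal F_{t-1}$, with $h=v_t^2$ and $b=0$.

In case (L), take $c=\mathrm E\,Y_\theta$. The Cauchy–Schwarz inequality gives $\operatorname{var}Y_\theta\le N\sum_t\mathrm E\,\Delta_{t,\theta}^2$. Hence
$$\int\operatorname{var}Y_\theta\,\mu(\mathrm d\theta)\le2LN\,\mathrm E\sum_ta_t\le2LN^{3/2}\,\mathrm E\Big(\sum_ta_t^2\Big)^{1/2}.$$
In case (B), take $c=1/2$. Since $|Y_\theta-c|\le1/2$ and $\pi/8<1$,
$$\int\operatorname{var}Y_\theta\,\mu(\mathrm d\theta)\le I(\nu)^{1/2}\,\mathrm E\sum_ta_t^{1/2}\le I(\nu)^{1/2}N^{3/4}\,\mathrm E\Big(\sum_ta_t^2\Big)^{1/4}.$$
Both claims follow from (3.4), using $I(\nu)\le L$ in the first case. ∎

By Proposition 2.3 and (3.2), the theorem holds at every step of every design, with the maximal expected gain $\mathcal G(\nu_n)$ on the right-hand side. The value of the SUR criterion therefore bounds what any continuation of the experiment could achieve.

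### 3.3. General convergence results

From now on we assume that $I<\infty$ in case (B). For $\nu_0\in\mathbb M_\kappa$, Lemma 3.3 shows that this holds as soon as the prior variance does not vanish.

**Theorem 3.6.** *Let $\nu_0\in\mathbb M_\kappa$, let $\alpha$ be a monotone quantity of interest, and consider a $\gamma$-SUR design with initial size $n_0$. Then, for all $n,N\ge1$,*
$$\mathrm E(H_{n_0+n})\le V_N+2L^2N^2\Big(\frac{\kappa^2s^2}{\gamma n}\Big)^{1/3}\qquad\text{in case (L)},$$
$$\mathrm E(H_{n_0+n})\le V_N+\Big(\frac{\kappa^2s^2I^6N^6}{\gamma n}\Big)^{1/7}\qquad\text{in case (B)}.$$

*Proof.* Define
$$(p,K)=(4,\ 16\kappa^2s^2L^6N^6)\ \text{ in case (L)},\qquad (p,K)=(8,\ \kappa^2s^2I^6N^6)\ \text{ in case (B)},\tag{3.5}$$
and let $D_j=(\mathrm E(H_j)-V_N)_+$. We first show that, for *any* sequential design and any $j$,
$$D_j^{\,p}\le K\,\mathrm E\,\mathcal G^{\rm lin}(\nu_j).\tag{3.6}$$

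Fix a competing design, and let $V$ be its expected uncertainty after $N$ steps. Run it after step $j$, with fresh noise, letting it use only its own observations. Let $H'$ be the residual uncertainty given all $j+N$ observations. Conditioning on more data reduces the expected variance, so $\mathrm E(H')\le V$.

Given $\mathcal F_j$, the competitor is a sequential design for the prior $\nu_j$. This prior belongs to $\mathbb M_\kappa$ by Proposition 2.3, and $I(\nu_j)<\infty$ almost surely by (3.3). Hence $H_j-\mathrm E_j(H')$ is at most the bound of Theorem 3.5 at $\nu_j$. We take expectations. In case (L) we use Jensen's inequality. In case (B), Hölder's inequality and (3.3) give
$$\mathrm E\big(I(\nu_j)^{3/4}\,\mathcal G^{\rm lin}(\nu_j)^{1/8}\big)\le I^{3/4}\big(\mathrm E\,\mathcal G^{\rm lin}(\nu_j)\big)^{1/8}.$$
Letting $V$ decrease to $V_N$ proves (3.6).

Now consider a $\gamma$-SUR design. The sequence $(D_j)$ is non-increasing, and we may assume that $D_{n_0+n}>0$. By (3.1), (3.2) and (3.6),
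$$D_j-D_{j+1}\ge\gamma D_j^{\,p}/K,\qquad n_0\le j<n_0+n.$$
This type of recursion is standard in greedy approximation [8]. By convexity of $x\mapsto x^{1-p}$,
$$D_{j+1}^{1-p}-D_j^{1-p}\ge(p-1)\,D_j^{-p}\,(D_j-D_{j+1})\ge(p-1)\gamma/K.$$
Summing over $j$ gives $D_{n_0+n}\le\big(K/((p-1)\gamma n)\big)^{1/(p-1)}$, which implies both bounds. ∎

**Corollary 3.7.** *Let $\nu_0\in\mathbb M_\kappa$ and let $\alpha$ be a monotone quantity of interest. For any $\gamma$-SUR or quasi-SUR design, $H_n\to0$ almost surely and in $L^1$. Moreover, $\mathrm E_n\,\bar\alpha(\xi)\to\bar\alpha(\xi)$ almost surely and in $L^2$.*

*Proof.* A design that visits each point of a countable dense set infinitely often determines $\xi$ almost surely. By martingale convergence, $V_N\to0$. For both kinds of design, (3.1) implies $\mathrm E\,\mathcal G(\nu_n)\to0$. Then (3.6) gives $\lim\mathrm E(H_n)\le V_N$ for every $N$, so $\mathrm E(H_n)\to0$. Since $\operatorname{var}_n\bar\alpha(\xi)\le H_n$, the remaining claims follow from the convergence theorem for supermartingales. ∎

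Inequality (3.6) involves only the covariances of the scalar $\bar\alpha(\xi)$ with the values of $\xi$. It therefore applies to SUR designs built from other uncertainty functionals.

**Corollary 3.8.** *Let $\nu_0\in\mathbb M_\kappa$ and let $\alpha$ be a monotone quantity of interest. Let $\widetilde{\mathcal H}\ge0$ be any uncertainty functional with the supermartingale property, whose maximal expected gain at each $\nu_j$ is at least $\mathcal G^{\rm lin}(\nu_j)$. Then, with $(p,K)$ as in (3.5), every $\gamma$-SUR design for $\widetilde{\mathcal H}$ satisfies*
$$\mathrm E(H_{n_0+n})\le V_N+\big(K\,\widetilde{\mathcal H}(\nu_0)/(\gamma n)\big)^{1/p}.$$

*Proof.* The expected gains sum to at most $\widetilde{\mathcal H}(\nu_0)$, so $\sum_{j\ge n_0}\mathrm E\,\mathcal G^{\rm lin}(\nu_j)\le\widetilde{\mathcal H}(\nu_0)/\gamma$. Sum (3.6) over $n_0\le j<n_0+n$, and use that $(D_j)$ is non-increasing. ∎

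The squared exponential covariance does not satisfy (2.4) in general. It does so approximately, which is enough when the observations are noisy.

**Theorem 3.9.** *Let $\mathbb X\subset\{x\in\mathbb R^d:|x|\le R\}$, let $k(x,y)=e^{-|x-y|^2/2}$, and assume that $0<\tau_-\le\tau\le\tau_+$. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,R,\tau_-,\tau_+,\gamma)$, independent of $d$, with the following property. For every monotone quantity of interest, every $\gamma$-SUR design with $n_0=0$ and all $n,N\ge1$,*
$$\mathrm E(H_n)\le V_N+\begin{cases}C\,L^2N^2\,n^{-1/3+\varepsilon}&\text{in case (L)},\\[2pt] C\,(IN)^{6/7}\,n^{-1/7+\varepsilon}&\text{in case (B)}.\end{cases}$$

The proof is given in Appendix A.3. We do not know whether the result holds without noise.

### 3.4. Sharpness, and the role of the assumptions

The rate $n^{-1/3}$ is the exact worst-case rate in case (L), even against a competitor that makes only two evaluations.

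**Theorem 3.10.** *There are constants $\kappa,c>0$ with the following property. For every $n\ge1$, there is a model with $\nu_0\in\mathbb M_\kappa$, $\tau\equiv1$ and $s^2=3$, and a real-valued monotone quantity of interest satisfying (L) with $L=3$, such that*
$$\mathrm E(H_n)\ge V_2+c\,n^{-1/3}$$
*for every $\gamma$-SUR design with $\gamma\ge1/2$ and $n_0=0$.*

The proof is given in Appendix A.4. We make no such claim for the exponent $1/7$ of case (B).

**Remark 3.11.** Neither monotonicity nor (2.4) can be dropped, even for consistency. Let $\tau\equiv1$, let $\xi(0),\xi(1),\xi(2)$ be independent $\mathcal N(0,1)$ variables, and let $\alpha(f)=\sin f(1)\sin f(2)+f(0)$. Condition (2.4) holds with $\kappa=1$. The gain is zero at $1$ and $2$, and remains positive at $0$. A SUR design with $n_0=0$ therefore evaluates $0$ forever, and $H_n\not\to0$.

Now add two points, with $\xi(-1)=-\xi(1)$ and $\xi(-2)=-\xi(2)$, and let $\alpha(f)=\sin f(1)\sin f(2)+\sum_{x=-2}^2f(x)$. This functional is monotone and Lipschitz, but $\alpha(\xi)$ is the same random variable as before, and SUR fails in the same way.

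## 4. Applications to usual quantities of interest

In Sections 4.1 and 4.2, $k$ is a Matérn covariance with variance $\sigma^2$ and smoothness $\beta$, on an arbitrary compact subset of $\mathbb R^d$. We take $n_0=0$ to lighten the formulas.

### 4.1. Excursion sets and probabilities of failure

Let $\mu$ be a probability measure on $\Theta=\mathbb X$, let $T\in\mathbb R$, and let $\alpha_\theta(f)=\mathbb 1_{f(\theta)\ge T}$. Then $\bar\alpha(f)=\mu(f\ge T)$ is the probability of failure. With $p_n(x)=\mathrm P(\xi(x)\ge T\mid\mathcal F_n)$, the two measures of uncertainty studied in [3] are
$$H_n^{\rm set}=\int p_n(1-p_n)\,\mathrm d\mu,\qquad H_n^{\rm vol}=\operatorname{var}_n\bar\alpha(\xi).$$
Let $V_N^{\rm set}$ and $V_N^{\rm vol}$ be the corresponding optimal risks, and let $C_0=4^\beta s^2/(\gamma\sigma^2)$.

**Theorem 4.1.**

i) *For each of these two measures of uncertainty, the associated $\gamma$-SUR designs satisfy $\mathrm E(H_n)\le V_N+(C_0N^6/n)^{1/7}$.*

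ii) *The $\gamma$-SUR designs for $H^{\rm vol}$ also satisfy $\mathrm E(H_n^{\rm set})\le V_N^{\rm set}+(C_0N^6/n)^{1/8}$. So do the $\gamma$-SUR designs for the integrated binary entropy of $p_n$.*

*Proof.* Both quantities of interest fall under case (B), with the same $\bar\alpha$. The density of $\xi(x)$ is at most $1/(\sigma\sqrt{2\pi})$, and hence so is $I$. By Proposition 2.2, $\kappa^2s^2I^6\le4^\beta s^2/\sigma^2$. Thus i) follows from Theorem 3.6.

For ii), we use Corollary 3.8. Both functionals are bounded by one. The maximal gain of $H^{\rm vol}$ is at least $\mathcal G^{\rm lin}$ by (3.2). The gain of the entropy is at least twice that of $H^{\rm set}$, by Pinsker's inequality. ∎

It is shown in [3, Remark 4.6] that a SUR design for the volume need not estimate the set consistently. Part ii) shows that it does so under Matérn priors. The same argument applies to any prior in $\mathbb M_\kappa$ with $I<\infty$.

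**Remark 4.2.** Any estimation method gives an upper bound on $V_N$. This includes randomized methods, since a best value of the random seed can be fixed. Theorem 4.1 thus compares SUR at once with Monte Carlo, importance sampling and splitting methods.

For instance, draw $M$ points from $\mu$, evaluate each of them $M^2$ times, and count the averages that exceed $T$. Each point is misclassified with probability at most $s/(\sigma M)$, so $V^{\rm vol}_{M^3}\le(1/4+s/\sigma)/M$. SUR therefore reaches a mean squared error $\varepsilon$ with a budget that is polynomial in $1/\varepsilon$ and independent of $d$.

### 4.2. Quantiles and optimal values

Many quantities of interest are monotone and commute with the addition of constants. Examples are:

- the quantiles of $f(X)$ for a random input $X$, for which sequential designs are developed in [13], and the corresponding superquantiles;
- the maximum $\max f$ and the minimax value $\min_x\max_yf(x,y)$;
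- the profile optimum $\theta\mapsto\max_yf(\theta,y)$;
- any nesting of such operations and of expectations, such as the value of a multistage stochastic program with terminal payoff $f$.

**Theorem 4.3.** *Let $\alpha$ be a monotone quantity of interest such that $\alpha_\theta(f+t)=\alpha_\theta(f)+t$ for all real $t$. Then every $\gamma$-SUR design is consistent in the sense of Corollary 3.7, and*
$$\mathrm E(H_n)\le V_N+\varepsilon\sigma^2\qquad\text{as soon as}\qquad n\ge128\,C_0\,N^6\varepsilon^{-3}.$$

*Proof.* Apply Theorem 3.6 with $L=1$ and $\kappa=2^{\beta+2}\sigma^2$. This also gives (1.1). ∎

### 4.3. Binary questions, and comparison with non-sequential designs

Case (B) includes the indicator of any measurable increasing event. Examples are the event that the probability of failure exceeds a prescribed level, and the event that the excursion set connects two given regions. No regularity is needed. If the prior contains an independent Gaussian constant term of variance $c$, then $\|1\|_k\le c^{-1/2}$. Lemma 3.3 then gives $I\le1/(2\sqrt c)$, uniformly over all such events and all domains.

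Since SUR competes with adaptive designs, it can be exponentially more efficient than every non-sequential design. The monotone address function of Boolean complexity theory provides an example.

**Proposition 4.4.** *For every $q\ge1$, there is a model with $\kappa=s=1$ and an increasing event with the following two properties. Every $\gamma$-SUR design satisfies $\mathrm E(H_n)\le\big((2q+1)^{12}/(\gamma n)\big)^{1/7}$. Every deterministic design with $n\le\frac12\binom{2q}q$ points satisfies $\mathrm E(H_n)\ge1/(16\sqrt q)$.*

*Proof.* Let $\mathbb X$ consist of the integers $1,\dots,2q$ and of the $q$-element subsets of $\{1,\dots,2q\}$. Let the $\xi(x)$ be independent $\mathcal N(0,1)$ variables, and let $\tau=0$. Set $A(f)=\{i\le2q:f(i)\ge0\}$. Let $\alpha(f)$ be the indicator that either $|A(f)|>q$, or $|A(f)|=q$ and $f(A(f))\ge0$.

This functional is monotone, and $V_{2q+1}=0$. With $\Phi$ the standard normal distribution function, $\mathrm E\,\alpha(\xi+t)$ is the probability that a binomial variable with parameters $2q+1$ and $\Phi(t)$ exceeds $q$. Hence $I\le2q+1$, and Theorem 3.6 gives the first bound.

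For a deterministic design of the stated size, $A(\xi)$ is an unevaluated $q$-element subset with probability at least $\frac12\binom{2q}q4^{-q}\ge1/(4\sqrt q)$. On this event the conditional variance is $1/4$, even if $\xi(1),\dots,\xi(2q)$ are revealed as well. ∎

## Appendix A. Technical results and proofs

### A.1. Existence of $\gamma$-SUR designs

The variance of $\mathrm E(\alpha_\theta(\xi)\mid Z_x)$ is the supremum, over bounded continuous functions $\psi$, of
$$2\operatorname{cov}\big(\alpha_\theta(\xi),\psi(Z_x)\big)-\operatorname{var}\psi(Z_x).$$
Each of these expressions is continuous in $x$. By Fatou's lemma, $x\mapsto\mathcal G_x(\nu)$ is lower semicontinuous. Hence $\mathcal G=\sup_i\mathcal G_{x_i}$ for any dense sequence $(x_i)$. Each $\mathcal G_{x_i}(\nu_n)$ is $\mathcal F_n$-measurable [3, Appendix A]. For $\gamma<1$, we can therefore take for $X_{n+1}$ the first $x_i$ such that $\mathcal G_{x_i}(\nu_n)\ge\gamma\,\mathcal G(\nu_n)$.

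### A.2. A one-dimensional inequality

The following is a form of the classical Gaussian $L^1$ Poincaré inequality.

**Lemma A.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be bounded and measurable, let $t_j\downarrow0$, and let $\epsilon,\epsilon'$ be independent $\mathcal N(0,1)$ variables. Then*
$$\mathrm E|\varphi(\epsilon)-\varphi(\epsilon')|\le\sqrt{\pi/2}\ \liminf_j\frac{\mathrm E|\varphi(\epsilon+t_j)-\varphi(\epsilon-t_j)|}{2t_j}.$$

*Proof.* The probability that a point $z$ lies between $\epsilon$ and $\epsilon'$ is
$$2\Phi(z)(1-\Phi(z))=\tfrac12\,\mathrm P\big(\max(|\epsilon|,|\epsilon'|)>|z|\big)\le\tfrac12\,\mathrm P(\epsilon^2+\epsilon'^2>z^2)=\tfrac12e^{-z^2/2}.$$
Hence $\mathrm E|\psi(\epsilon)-\psi(\epsilon')|\le\sqrt{\pi/2}\ \mathrm E|\psi'(\epsilon)|$ for every Lipschitz function $\psi$. Apply this to $\psi_j(z)=\frac1{2t_j}\int_{z-t_j}^{z+t_j}\varphi$, which converges to $\varphi$ almost everywhere. ∎

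### A.3. Proof of Theorem 3.9

Fix $n$. Let $w(x)=e^{|x|^2/2}\ge1$ and $\ell=(w\otimes w)k$, so that $\ell(x,y)=e^{\langle x,y\rangle}$. Cut the power series of $e^{2\langle x,y\rangle}$ after degree $J=\lceil\varepsilon\log_2n\rceil$. This gives $\ell k\preceq2^Jk+k'$, where the kernel $k'$ satisfies, with $M=2^{1/\varepsilon}$,
$$k'(x,x)\le\sum_{i>J}\frac{(2R^2)^i}{i!}\le M^{-J}e^{2MR^2}\le\frac{e^{2MR^2}}n=:\rho.$$
For $j\le n$ and $\omega\in\mathbb R^j$, we have $Q_{k'}(\lambda-\omega)\le2Q_{k'}(\lambda)+2\rho n\sum_i\omega_i^2$. Hence (2.5) and (2.6) give
$$\ell k_j\preceq\kappa'k_j+2k',\qquad\kappa'=2^J+e^{R^2}+2\rho n/\tau_-^2\le Cn^\varepsilon.$$

Consider a competing design started from $\nu_j$, with directions $v_1,\dots,v_N$. The functions $f_t=wv_t^2$ satisfy
$$\sum_tf_t\otimes f_t\preceq(w\otimes w)k_j^2\preceq\ell k_j\preceq\kappa'k_j+2k'.$$
By the theorem on sums of kernels [2], there is a linear isometry $f\mapsto(h,g)$ from $\mathbb H_{\kappa'k_j+2k'}$ into $\mathbb H_{\kappa'k_j}\oplus\mathbb H_{2k'}$ such that $f=h+g$. By (2.2), the components of the $f_t$ satisfy $\sum_th_t\otimes h_t\preceq\kappa'k_j$ and $\sum_tg_t\otimes g_t\preceq2k'$. In particular,
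$$v_t^2\le f_t\le h_t+\sqrt{2\rho}.$$

Now repeat the proof of Theorem 3.5 at $\nu_j$, with $a_t=|\langle r_{\nu_j},h_t\rangle_{k_j}|$, using Lemma 3.4 with $h=h_t$ and $b=\sqrt{2\rho}$. We obtain the same bounds with $\kappa'$ in place of $\kappa$, plus a term $2L^2N^2b$ in case (L) and a term $NI(\nu_j)\sqrt b$ in case (B).

The proof of Theorem 3.6 then applies with $V_N$ increased by $CL^2N^2n^{-1/2}$ or by $CINn^{-1/4}$. The first quantity is absorbed in the stated bound. So is the second when $IN\le n^{1/6}$, and otherwise the stated bound is trivial. ∎

### A.4. Proof of Theorem 3.10

The model consists of two independent centered blocks, and depends on a small parameter $u$. In the first block, two evaluations gain an amount of order $u^2$, whereas one evaluation gains at most $u^8$. The second block offers gains larger than $2u^8$ during a number of steps of order $u^{-6}$, and so keeps SUR away from the first.

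Let $A,B,U$ be independent $\mathcal N(0,1)$ variables, and set
$$c_0=\operatorname{var}\mathrm E(\sin A\mid A+B+U)\in(0,\tfrac12),\qquad\delta=\Big(\frac{c_0^2}{104}\Big)^2,\qquad d=\Big\lceil\frac n\delta\Big\rceil,\qquad u=\Big(\frac{c_0^2}{2400\,d}\Big)^{1/6}.$$

**a) The first block.** It has six points $o_i,+_i,-_i$, for $i=1,2$. With independent $\mathcal N(0,1)$ variables $A_i,B_i,C_i$, let
$$\xi(o_i)=A_i+B_i,\qquad\xi(\pm_i)=\pm uA_i+u^2C_i.$$
On each triple, an orthonormal basis of $\mathbb H_k$ is $e_1=(1,u,-u)$, $e_2=(1,0,0)$, $e_3=(0,u^2,u^2)$. The products are
$$e_1^2=e_2+e_3,\quad e_1e_2=e_2^2=e_2,\quad e_1e_3=u^2(e_1-e_2),\quad e_2e_3=0,\quad e_3^2=u^2e_3.$$
Hence $k^2=\sum_{a,b}(e_ae_b)\otimes(e_ae_b)\preceq\big(\sum_{a,b}\|e_ae_b\|_k^2\big)k\preceq10k$. Define
$$\alpha^{(1)}(f)=u\prod_{i=1}^2\sin\frac{f(+_i)-f(-_i)}{2u}+\frac12\sum_{i=1}^2\big(f(+_i)+f(-_i)\big).$$
All partial derivatives are non-negative, and $\alpha^{(1)}(f+t)=\alpha^{(1)}(f)+2t$. We have
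$$\alpha^{(1)}(\xi)=u\sin A_1\sin A_2+u^2(C_1+C_2),\qquad\operatorname{var}\alpha^{(1)}(\xi)\le u^2.$$
The product term has conditional mean zero given any single observation. The gain of a first evaluation in this block is therefore at most $u^8$. Evaluating both $o_1$ and $o_2$ gains $c_0^2u^2$.

**b) The second block.** It is the unit sphere $\mathbb Y\subset\mathbb R^d$, with covariance
$$k(y,y')=\sum_{i\ge1}\delta^{i-1}\,i^{-2}\,\langle y,y'\rangle^i.$$
We have $k(y,y)\le2$. Since $\sum_{0<l<i}l^{-2}(i-l)^{-2}\le14\,i^{-2}$, we also have $k^2\preceq(14/\delta)k$. Thus (2.4) holds for the whole model, with $\kappa=14/\delta$.

Let $M(f)=\max_{\mathbb Y}f$ and $\alpha=\alpha^{(1)}+(c_0u/2)M$. This functional is monotone and satisfies (L) with $L=3$. The Gaussian Poincaré inequality gives $\operatorname{var}M(\xi)\le2$, so that
$$V_2\le\operatorname{var}\alpha^{(1)}(\xi)-c_0^2u^2/2.\tag{A.1}$$

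Equip $\mathbb Y$ with the uniform probability measure. By rotation invariance, the coordinate functions are eigenfunctions of the covariance operator, with a common eigenvalue $b^2/d$. Here $b\ge1$, because $k\succeq\langle\cdot,\cdot\rangle$. Hence
$$\xi(y)=b\langle g,y\rangle+\zeta(y),\qquad g=\frac db\int\xi(y)\,y\,\mathrm dy\sim\mathcal N(0,\mathrm{Id}),$$
with $\zeta$ independent of $g$. Using $1-t^i\le i(1-t)$ for $|t|\le1$, we get $\mathrm E(\zeta(y)-\zeta(y'))^2\le\delta|y-y'|^2$. The Sudakov–Fernique inequality [1, Theorem 2.2.3] then gives $\mathrm E\max\zeta\le\sqrt{\delta d}$.

Let $y^*$ be a measurable maximizer of $\xi$ on $\mathbb Y$, and let $\Xi=(\sqrt d-\langle y^*,g\rangle)_+$. Comparing $y^*$ with $g/|g|$ gives
$$0\le|g|-\langle y^*,g\rangle\le\max\zeta-\zeta(g/|g|).$$
Moreover, $\mathrm E(|g|-\sqrt d)^2\le2$. Therefore
$$\mathrm E\,\Xi\le\sqrt2+\sqrt{\delta d}.\tag{A.2}$$

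**c) A lower bound on the gain in the second block.** Consider any sequential design, and fix $j\le n$. Let
$$q_j(y)=\operatorname{cov}_j\big(M(\xi),(\xi(y)-m_j(y))^2\big).$$
This is also the covariance of $M(\xi)$ with the square of the centered next observation at $y$, and that square has variance at most $18$. The blocks remain independent under $\nu_j$. Hence
$$\mathcal G_y(\nu_j)\ge\frac{c_0^2u^2}4\cdot\frac{q_j(y)^2}{18}.\tag{A.3}$$

Let $\Lambda$ be a continuous linear functional of $\xi-m_j$, and let $h(y)=\operatorname{cov}_j(\xi(y),\Lambda)$. The derivative of $M$ at $\xi$ in the direction $h$ is almost surely $h(y^*)$. Gaussian integration by parts gives
$$\operatorname{cov}_j(M(\xi),\Lambda^2)=\mathrm E_j\big(h(y^*)\Lambda\big).$$
This quantity is non-negative. Indeed, $M$ is convex, so $h(y^*)$ is non-decreasing in $\Lambda$ when the part of $\xi$ independent of $\Lambda$ is held fixed.

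Expand $\int(\xi-m_j)^2\,\mathrm dy$ in an orthonormal basis of $L^2(\mathbb Y)$ that contains the functions $\sqrt d\,y_i$, and keep only these $d$ terms. With $\hat g_j=\mathrm E_j(g)$ and $c_j(y)=\operatorname{cov}_j(\xi(y),g)\in\mathbb R^d$, we obtain
$$\int q_j(y)\,\mathrm dy\ge\frac{b^2}d\,\mathrm E_j\big\langle c_j(y^*),\,g-\hat g_j\big\rangle.$$
Let $w_t=(d/b)\int v_t(y)\,y\,\mathrm dy$. By (2.1),
$$\hat g_j=\sum_{t\le j}\epsilon_tw_t,\qquad c_j(y)=by-\sum_{t\le j}v_t(y)w_t,\qquad\operatorname{cov}_j(g)=\mathrm{Id}-\sum_{t\le j}w_tw_t^{\top}.$$
In particular $|w_t|\le1$, so $\mathrm E|\hat g_n|^2\le n$ and $\mathrm E_j\sum_{t\le j}\langle w_t,g-\hat g_j\rangle^2\le j$. Since $\sum_{t\le j}v_t(y)^2\le2$, the Cauchy–Schwarz inequality gives
$$\mathrm E_j\big\langle c_j(y^*),\,g-\hat g_j\big\rangle\ge b\big(\sqrt d-\mathrm E_j\Xi-|\hat g_j|\big)-\sqrt{2n}.$$

Let $\Omega_0$ be the event that $\mathrm E_j\Xi\le\sqrt d/4$ and $|\hat g_j|\le\sqrt d/4$ for all $j\le n$. By Doob's inequalities and (A.2),
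$$\mathrm P(\Omega_0^c)\le4\sqrt{2/d}+4\sqrt\delta+16n/d\le26\sqrt\delta=c_0^2/4.$$
We also have $\sqrt{2n}\le\sqrt d/4$. On $\Omega_0$ it follows that $\max_yq_j(y)\ge1/(4\sqrt d)$, and (A.3) gives
$$\mathcal G(\nu_j)\ge\frac{c_0^2u^2}{1152\,d}>2u^8\qquad\text{for all }j\le n.$$

**d) Conclusion.** As long as the first block has not been evaluated, its points have gain at most $u^8$. By induction, a $\gamma$-SUR design with $\gamma\ge1/2$ places its first $n$ points in $\mathbb Y$ on the event $\Omega_0$. On this event, $H_n\ge\operatorname{var}\alpha^{(1)}(\xi)$. Therefore
$$\mathrm E(H_n)\ge\operatorname{var}\alpha^{(1)}(\xi)-c_0^2u^2/4.$$
Together with (A.1), this gives $\mathrm E(H_n)-V_2\ge c_0^2u^2/4$. Since $d\le2n/\delta$, the right-hand side is at least $c\,n^{-1/3}$ for a universal constant $c>0$. ∎
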